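\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newenvironment{dem}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lo}{\mathcal{L}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Minimax and Moreau theorems for odd fans:\\ a classification by wheels and whirls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a subset $B$ of a real vector space $Y$, a locally convex space $X$ and a function
$f:X\times Y\to\overline{\R}$, we study the minimax equality
$\inf_{y\in B}\sup_{x}f(x,y)=\max_{T}\inf_{y\in B}f(Ty,y)$, where $T$ ranges over the linear maps.
Convexity in $y$ is replaced by the assumption that the superlevel sets of $f(\cdot,y)$ at the
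inf-sup value form an odd fan: they are nonempty, compact and convex, and are homogeneous and
subadditive in $y\in Y$. We find all sets $B$ on which the equality holds for every such $X$ and
$f$. They are the sets whose finite subsets lie in direct sums of series-parallel extensions of
single vectors, wheels and whirls. On any other set the equality fails with $X$ finite-dimensional.
The corresponding Moreau theorem, which represents the support function of every odd fan by its
bilinear minorants over $B$, holds exactly when no wheel or whirl is needed. As an application, we
determine the finite graphs on which every path consistent system of compact convex difference
constraints, in every dimension, can be solved.
\end{abstract}

\section{Introduction}

Let $f$ be a real function on a product $A\times B$ of convex sets, with $A$ compact. If
$f(\cdot,y)$ is concave and upper semicontinuous and $f(x,\cdot)$ is convex, Fan's theorem
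\cite{Fa53} gives
\begin{equation}\label{fan}
\inf_{y\in B}\max_{x\in A}f(x,y)=\max_{x\in A}\inf_{y\in B}f(x,y).
\end{equation}
Ghitri and Hantoute \cite{GH23} relax the convexity in $y$ and show that (\ref{fan}) survives as an
inequality, with the left-hand side restricted to a subset. They obtain this from Moreau's
biconjugate theorem and recover that theorem in return, completing a link noticed in
\cite{Mo64,Ro64}.

We follow both theorems through a different relaxation. The convexity inequality compares values of
$f$ at one and the same $x$. Suppose instead that $x$ may be split whenever $y$ is. Such a hypothesis
is unaffected by a linear substitution $x\mapsto x+Ty$, so the maximizer must be allowed a linear
decision rule. To be precise, let $X$ be a locally convex space, $Y$ a vector space, $B\subset Y$ any
nonempty set and $f:X\times Y\to\overline{\R}$. Put
\[
\rho:=\inf_{y\in B}\sup_{x\in X}f(x,y),\qquad C(y):=\{x\in X:f(x,y)\ge\rho\}.
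\]
We assume that the sets $C(y)$, $y\in Y$, are nonempty, compact and convex, and that
\begin{equation}\label{R}
C(\lambda y)=\lambda C(y),\qquad C(y+y')\subset C(y)+C(y')\qquad(\lambda\in\R,\ y,y'\in Y).
\end{equation}
Such a map $C$ is an odd fan with compact values in the sense of Ioffe \cite{Io81}; we call it simply
a \emph{fan}. The equality in question is
\begin{equation}\label{mm}
\inf_{y\in B}\sup_{x\in X}f(x,y)=\max_{T:Y\to X\text{ linear}}\ \inf_{y\in B}f(Ty,y).
\end{equation}
Since (\ref{R}) includes homogeneity, this setting is parallel to that of \cite{GH23} and does not
contain it. The support function $h(y,u):=\max_{x\in C(y)}\langle u,x\rangle$ is sublinear in each
variable. Equality (\ref{mm}) asks for one bilinear minorant of $h$ on $B\times X^*$, while the
analogue of Moreau's theorem asks that $h$ be the maximum of these minorants. Two questions arise.

(1) On which sets $B$ does (\ref{mm}) hold for all $X$ and $f$ as above?

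(2) On which sets $B$ does the Moreau representation hold, and are the two theorems still
equivalent?

The answers are combinatorial. A \emph{wheel} is a family of $2n\ge4$ pairwise nonparallel vectors
\begin{equation}\label{wheel}
v_1,\dots,v_n\ \text{ linearly independent},\qquad w_i=\alpha_iv_i+\beta_iv_{i+1},\quad
\alpha_i\beta_i\neq0,
\end{equation}
with indices modulo $n$. In Tutte's terminology \cite{Tu66}, this is a wheel if the $w_i$ are
dependent and a whirl otherwise; we use one word for both. To \emph{split} a member $y$ of a finite
set is to add two vectors $y',y''$, lying outside the span of the set, with $y=y'+y''$. A set is
\emph{grown from} $G_0$ if it results from $G_0$ by finitely many splittings and additions of scalar
multiples of members. We call $B$ \emph{admissible} if each finite subset of $B$ lies in a union
$G_1\cup\dots\cup G_k$ of sets with independent spans, each grown from a single vector or from a
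wheel. We call $B$ \emph{series-parallel} if single vectors always suffice.

\begin{description}
\item[Theorem (see Theorem \ref{minimax})] Equality (\ref{mm}) holds for every $X$, and every $f$
whose sets $C(y)$ form a fan, if and only if $B$ is admissible. Otherwise, for each $\lambda\ge0$
there is a fan with values in a Euclidean space such that no linear $T$ satisfies
$Ty\in C(y)+\lambda(C(y)-C(y))$ on $B$.

\item[Theorem (see Theorem \ref{moreau})] The support function of every fan on $Y$, with values in
any $X$, is the maximum of its bilinear minorants on $B\times X^*$ if and only if $B$ is
series-parallel.
\end{description}

So the two theorems are no longer equivalent, and wheels and whirls account for the whole difference.
The sufficiency proofs are short and use subadditivity only on certain triples of vectors. The work
lies in showing that there are no other cases. The following special case shows what the result means
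for convex feasibility (see Corollary \ref{graphs}).

\medskip
\textbf{Example:} Let $C_{ij}\subset\R^d$, $1\le i\ne j\le N$, be nonempty compact convex sets that
are \emph{path consistent}:
\begin{equation}\label{pc}
C_{ji}=-C_{ij},\qquad C_{ik}\subset C_{ij}+C_{jk}\quad\text{for distinct }i,j,k.
\end{equation}
We look for points $x_i$ with $x_i-x_j\in C_{ij}$ along the edges of a given graph. For $d=1$ they
exist on every graph \cite{DMP91}. On series-parallel graphs they exist even without convexity
\cite{Mo74}. When $d$ is unrestricted, convexity allows exactly one wheel in each block of the graph.
In particular, the points always exist on $K_4$, but need not exist on $K_{3,3}$, on the triangular
prism, or on $K_5$ minus an edge.
\medskip

The closest earlier work is that of Khovanskii and Novikov \cite{KN1,KN2} on a problem of Arnold
\cite{Ar88}. In finite dimensions, the projectivized graphs of fans are their $L$-convex-concave sets.
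They obtain (\ref{mm}) when $B$ consists of four coplanar vectors \cite[Proposition 1]{KN2}, which is
the wheel with $n=2$, and when $B=Y=X=\R^2$ \cite[Theorem 1]{KN1}. They conjecture it for $B=Y$ in all
finite dimensions. That conjecture is ruled out by the smallest of our obstructions (Lemma
\ref{plane}), and our subject is to find exactly what remains true. Ioffe \cite{Io81} obtains linear
selections by restricting the values of the fan rather than the set $B$. We stress that $X$ is allowed
to vary. For a fixed $X$ there may be more good sets $B$, as \cite[Theorem 1]{KN1} shows, and we do not
determine them. Our main analytic tool borrows an idea of \v{S}ver\'ak \cite{Sv92}: penalize the
distance to a subspace that contains few rank-one tensors. Here the penalty must be homogeneous of
degree one. It is therefore singular on the subspace and flat along certain lines, and the wheels come
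from closed polygons formed by these lines.

Section \ref{prel} fixes the terminology and proves the sufficiency statements. Section \ref{conv}
contains the convexification result, from which Section \ref{obs} derives the obstructions. The two
classifications are completed in Sections \ref{secmm} and \ref{secmo}.

\section{Preliminaries}\label{prel}

All vector spaces are real. Locally convex spaces are Hausdorff, and $Y$ carries no topology. A
function $h:Y\times W\to\R$ on a product of vector spaces is \emph{bisublinear} if it is sublinear in
each variable and $h(-y,u)=h(y,-u)$. It then depends only on $y\otimes u$, and we also write
$h(y\otimes u)$. The support function of a fan is bisublinear. Conversely, let $h$ be bisublinear and
let $X$ be the algebraic dual of $W$ with the topology of pointwise convergence. By the Hahn--Banach
and Tychonoff theorems,
\begin{equation}\label{dual}
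C(y):=\{x\in X:\langle u,x\rangle\le h(y,u)\text{ for all }u\in W\}
\end{equation}
is a fan with support function $h$. A linear map $T$ \emph{selects} $C$ on $B$ if $Ty\in C(y)$ for all
$y\in B$. For the fan (\ref{dual}), such maps correspond to the bilinear forms $\omega$ on $Y\times W$
with $\omega\le h$ on $B\times W$.

A \emph{configuration} is a finite family of vectors $F=(y_e)_{e\in E}$. For $D\subset E$ we put
$V_D:=\spn\{y_e:e\in D\}$ and $d(D):=\dim(V_D\cap V_{E\setminus D})$. We call $F$ \emph{connected} if
$d(D)\ge1$ whenever $\emptyset\ne D\ne E$. It is \emph{3-connected} if, moreover, $d(D)\ge2$ whenever
$|D|,|E\setminus D|\ge2$. A \emph{minor} of $F$ is the image of a subfamily $(y_e)_{e\in E'}$ in
$V_E/V_D$, where $D\cap E'=\emptyset$. Configurations that differ by a linear isomorphism of their
spans, or by nonzero factors on the vectors, will not be distinguished. We use the following standard
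facts \cite[Chapters 4, 7 and 8]{Ox11}.
\begin{itemize}
\item A configuration of nonzero vectors is a union of connected ones with independent spans, its
\emph{components}.
\item Any two members of a connected configuration lie in a \emph{circuit}, that is, a minimal
dependent subfamily.
\item If $F$ is connected and $V_D\cap V_{E\setminus D}$ is a line $\R y$, then $(y_e)_{e\in D}$
together with $y$ is connected.
\item Wheels are 3-connected.
\end{itemize}

The classical minimax theorem enters through the next lemma.

\begin{lem}\label{duality}
Let $(y_e)_{e\in E}$ be a configuration and let $C_e\subset X$ be nonempty compact convex sets.
Suppose that $\sum_e\max_{x\in C_e}\langle u_e,x\rangle\ge0$ whenever $u_e\in X^*$ and
$\sum_ey_e\otimes u_e=0$. Then some linear map $T$ satisfies $Ty_e\in C_e$ for all $e$.
\end{lem}

\begin{dem}
Apply (\ref{fan}) to the function $\sum_e\langle u_e,x_e\rangle$ on $\prod_eC_e\times\mathcal U$, where
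$\mathcal U$ is the linear space of families with $\sum_ey_e\otimes u_e=0$. We obtain $x_e\in C_e$ for
which this function is nonnegative, hence zero, on $\mathcal U$. If $\sum_e\alpha_ey_e=0$, then
$(\alpha_eu)_e\in\mathcal U$ for each $u\in X^*$, and so $\sum_e\alpha_ex_e=0$. Thus $y_e\mapsto x_e$
extends linearly.
\end{dem}

\begin{prop}\label{suff}
Let $C:Y\rightrightarrows X$ be a fan and $B\subset Y$.

$(i)$ If $B$ is admissible, some linear map selects $C$ on $B$.

$(ii)$ If $B$ is series-parallel, $y_0\in B$ and $x_0\in C(y_0)$, this map can be chosen with
$Ty_0=x_0$.
\end{prop}

\begin{dem}
A selection on $B$ amounts to a point of the compact space $\prod_{y\in B}C(y)$ that satisfies all
linear relations holding in $B$. Each relation is a closed condition on finitely many coordinates, so
we may assume that $B$ is finite. Sets with independent spans can be treated separately. Hence we may
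assume that $B$ is grown from a single vector or from a wheel.

Consider the wheel (\ref{wheel}), and let $\sum_iv_i\otimes u_i+\sum_iw_i\otimes u_i'=0$. Then
$u_{i+1}=-\alpha_{i+1}u'_{i+1}-\beta_iu_i'$. The support function $h$ of $C$ therefore satisfies
\begin{align*}
h(\beta_iv_{i+1}\otimes u_i')&\le h(w_i,u_i')+h(-\alpha_iv_i\otimes u_i'),\\
h(-\alpha_{i+1}v_{i+1}\otimes u_{i+1}')&\le h(v_{i+1},u_{i+1})+h(\beta_iv_{i+1}\otimes u_i').
\end{align*}
Summing over $i$ gives $\sum_ih(v_i,u_i)+\sum_ih(w_i,u_i')\ge0$, and Lemma \ref{duality} provides a
selection on the wheel.

Adding a scalar multiple preserves a selection $T$. If $y$ is split as $y'+y''$, write $Ty=x'+x''$ with
$x'\in C(y')$, $x''\in C(y'')$, and extend $T$ from the old span by $Ty':=x'$. This proves $(i)$.

For $(ii)$, use induction on the number of steps. The only new case is that in which $y_0$ is created
by the last splitting, say $y_0=y'$. As $C(y')\subset C(y)-C(y'')$, we have $x_0=x-x''$ with $x\in C(y)$
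and $x''\in C(y'')$. Take a selection on the previous set with $Ty=x$, and put $Ty':=x_0$.
\end{dem}

\section{A convexification result}\label{conv}

In this section $V$, $W$ and $H$ are Euclidean spaces of dimension at least two, and
\[
\Sigma:=\{y\otimes u:|y|=|u|=1\}\subset V\otimes W.
\]
This is a compact manifold. We identify a function on $\Sigma$ with its positively homogeneous
extension to all tensors $y\otimes u$. A \emph{ruling circle} is a curve
$c(\theta)=a\cos\theta+b\sin\theta$, where $a=y\otimes u$ and $b$ are orthogonal points of $\Sigma$, and
either $b=y'\otimes u$ (\emph{type I}) or $b=y\otimes u'$ (\emph{type II}). Put
$\Lo:=d^2/d\theta^2+1$. By the usual criterion for support functions in the plane, a continuous $h$ on
$\Sigma$ is bisublinear if and only if $\Lo(h\circ c)\ge0$, in the sense of distributions, for every
ruling circle $c$.

Fix a linear map $P:V\otimes W\to H$, with $|Pz|\le1$ on $\Sigma$, whose kernel $S$ \emph{contains no
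ruling circle}. For a unit vector $\xi\in H$, a \emph{$\xi$-arc} is the part $0\le\theta\le\pi$ of a
ruling circle with $Pa=0$ and $Pb=\kappa\xi$ for some $\kappa>0$. These are the arcs along which the
penalty $|Pz|$ is linear. The next result says that they are the only obstacle to prescribing a
bisublinear function approximately on $\Sigma\cap S$, and that each $\xi$ can be treated separately.

\begin{prop}\label{convex}
Let $s\in C^\infty(\Sigma)$. Suppose that for every unit vector $\xi\in H$ there is
$g_\xi\in C^\infty(\Sigma)$ such that
\begin{equation}\label{hyp}
\Lo\big[(s+\langle P\,\cdot\,,\xi\rangle g_\xi)\circ c\big]\ge0\quad\text{along every $\xi$-arc }c.
\end{equation}
Then, for every $\varepsilon>0$, some bisublinear function equals $s+\varepsilon$ on $\Sigma\cap S$.
\end{prop}

\begin{dem}
Let $\mathcal R$ be the compact set of triples $(a,b,\xi)$ such that $a,b$ define a ruling circle $c$,
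$|\xi|=1$ and $Pa=|Pa|\xi$. For $g\in C^\infty(\Sigma)$, consider on $\mathcal R$ the continuous functions
\[
\delta:=\dist(Pb,\R\xi),\qquad
Q_g:=\Lo\big[(s+\langle P\,\cdot\,,\xi\rangle g)\circ c\big](0).
\]
If $\delta=0$, then $Pc(\theta)=\kappa\sin(\theta-\theta_0)\xi$ with $\kappa>0$, and $a$ lies on a
$\xi$-arc contained in $c$. Hence $Q_{g_\xi}(a,b,\xi)\ge0$. By compactness, each unit vector $\xi_0$ has
a neighborhood $O$ such that $Q_{g_{\xi_0}}>-\varepsilon$ at all triples with $\delta=0$ and $\xi\in O$.
Since $Q_g$ is affine in $g$, a partition of unity in $\xi$ yields a smooth function $\gamma(z,\xi)$
such that
\begin{equation}\label{Q}
Q(a,b,\xi):=Q_{\gamma(\cdot,\xi)}(a,b,\xi)>-\varepsilon\quad\text{wherever }\delta=0.
\end{equation}
For a large constant $R$, define
\[
h(z):=s(z)+\varepsilon+|Pz|\Big(R+\gamma\big(z,Pz/|Pz|\big)\Big),\qquad z\in\Sigma,
\]
the last term being zero on $S$. This function is continuous.

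Take a ruling circle with $Pa\ne0$, and let $\xi:=Pa/|Pa|$. Near $\theta=0$ we can write
$Pc(\theta)=r(\theta)\eta(\phi(\theta))$, where $r>0$, $\phi(0)=0$, and $\eta$ is a great circle of unit
speed with $\eta(0)=\xi$. The equation $\Lo(Pc)=0$ gives
\[
r''+r=r\phi'^2,\qquad 2r'\phi'+r\phi''=0.
\]
At $\theta=0$ we have $r=\langle Pa,\xi\rangle\le1$, $r'=\langle Pb,\xi\rangle$ and $r|\phi'|=\delta$.
Let subscripts denote partial derivatives of $\gamma(c(\theta),\eta(\phi))$. Then
$Q=\Lo(s\circ c)+2r'\gamma_\theta+r\gamma_{\theta\theta}$ at $\theta=0$, and so
\begin{align*}
\Lo(h\circ c)(0)&=Q+\varepsilon+2r\phi'\gamma_{\theta\phi}+r\phi'^2(R+\gamma+\gamma_{\phi\phi})\\
&\ge Q+\varepsilon-M\delta+(R-M)\delta^2
\end{align*}
for $R\ge M$, where $M$ depends only on $\gamma$. By (\ref{Q}), $Q+\varepsilon-M\delta$ is positive on a
neighborhood of $\{\delta=0\}$ in $\mathcal R$. Outside it, $\delta$ is bounded away from zero. Hence
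$\Lo(h\circ c)(0)\ge0$ for all such circles once $R$ is large.

It remains to consider $Pa=0$. Then $Pc(\theta)=\kappa\sin\theta\,\xi$ with $\kappa>0$ and $|\xi|=1$. The
function $h\circ c$ is smooth on each side of $0$, and its derivative jumps by
$\kappa(2R+\gamma(a,\xi)+\gamma(a,-\xi))$. This is nonnegative for large $R$. Thus $h$ is bisublinear.
\end{dem}

Condition (\ref{hyp}) is easier to check on lines. Radial projection turns the interior of a $\xi$-arc
into the line $b/\kappa+\R a$, which consists of rank-one tensors $z$ with $Pz=\xi$. We call it a
\emph{$\xi$-line} with \emph{direction} $a\in S$. For a fixed $u\neq0$, the set $\{y:P(y\otimes u)=\xi\}$
has dimension at most one, since $S$ contains no ruling circle. So distinct $\xi$-lines of type I have
nonparallel factors $u$, and their arcs are disjoint. The same holds for type II. Two $\xi$-arcs of
different types share an interior point when their lines cross, and share their endpoints when their
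lines are parallel. In both cases their tangents are orthogonal there.

A function on a $\xi$-line with direction $a$ is \emph{adapted} to $s$ if it is smooth, convex and
affine near both ends, with outward slope $s(a)$ toward $a$ and $s(-a)$ toward $-a$.

We shall use the following extension property. Take finitely many compact submanifolds of $\Sigma$,
possibly with boundary. Assume that each point lies on at most two of them, whose tangent spaces then
intersect trivially. A function on their union that is smooth on each of them extends smoothly to
$\Sigma$. Indeed, near a common point the two submanifolds lie in independent coordinate subspaces, and
one adds the two restrictions and subtracts their common value. A partition of unity does the rest.

\begin{cor}\label{lines}
For a given $\xi$, a function $g_\xi$ satisfying (\ref{hyp}) exists in each of the following cases.

$(i)$ The $\xi$-lines are finitely many and pairwise nonparallel, and they carry adapted functions
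that agree at all crossings.

$(ii)$ There are at most two $\xi$-lines, and $s(a)+s(-a)>0$ for their directions $a$.
\end{cor}

\begin{dem}
Let $\psi$ be adapted, and extend it homogeneously to the arc. Near $\theta=0$ it has the form
$s(a)\cos\theta+\mu\sin\theta$, and similarly near $\pi$. So $\psi$ is smooth on the closed arc, equals
$s$ at the endpoints, and satisfies $\Lo\psi\ge0$. Consequently $g:=(\psi-s)/(\kappa\sin\theta)$ is
smooth on the closed arc and satisfies (\ref{hyp}) there. By the extension property, it is enough that
the functions $g$ of different arcs agree at common points. In case $(i)$ this is the hypothesis.

In case $(ii)$ the two asymptotes of $\psi$ have different slopes. Their intercepts can be prescribed
freely, by rounding the corner of their maximum. We can thus make $g$ vanish at all endpoints, which
settles the case of parallel lines. If the lines cross, we add a constant to one of the functions $\psi$.
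\end{dem}

\section{Obstructions to the minimax equality}\label{obs}

We call a configuration $F=(y_e)_{e\in E}$ \emph{obstructed} if, for every $\varepsilon>0$, there are a
finite-dimensional space $W$, a bisublinear $h$ on $V_E\times W$ and vectors $u_e\in W$ with
\begin{equation}\label{obst}
\sum_ey_e\otimes u_e=0,\qquad\sum_eh(y_e,u_e)\le-1,\qquad
\sum_e\big(h(y_e,u_e)+h(y_e,-u_e)\big)\le\varepsilon.
\end{equation}

Such data can be \emph{lifted} from a minor $(\bar y_e)_{e\in E'}$, taken modulo $V_D$, to any space $Y$
containing $F$. Choose a linear map $\pi$ from $Y$ to the span of the minor, with $\pi y_e=\bar y_e$ on
$E'$ and $\pi=0$ on $V_D$, and use the function $h(\pi y,u)$. If $\sum_{E'}\bar y_e\otimes u_e=0$, then
$\sum_{E'}y_e\otimes u_e\in V_D\otimes W$, so suitable vectors $u_e$, $e\in D$, restore the first
identity in (\ref{obst}). Set the remaining $u_e$ equal to zero. All new terms $h(\pi y_e,\pm u_e)$
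vanish. In particular, \emph{a configuration with an obstructed minor is obstructed.}

\begin{lem}\label{plane}
Five or more pairwise nonparallel vectors in a plane form an obstructed configuration.
\end{lem}

\begin{dem}
We may assume that the $y_e$ are unit vectors of $V=\R^2$. Let $W$ be the space of symmetric $2\times2$
matrices with the Frobenius norm, and let $P(y\otimes U):=Uy\in\R^2$. The kernel $S$ has dimension four
and contains no ruling circle. It contains $y\otimes\nu(y)$, where $\nu(y)$ is the orthogonal projection
onto $y^\perp$. Hence $\sum_et_e\,y_e\otimes\nu(y_e)=0$ for some scalars $t_e$, not all zero.

Choose a smooth odd function $\sigma$ on the unit circle with $\sum_et_e\sigma(y_e)=-2$, and put
$s(y\otimes U):=\sigma(y)\operatorname{tr}U$ for $|y|=1$. Given a unit vector $\xi$, let $\ell$ be a
linear form that agrees with $\sigma$ at the two unit vectors orthogonal to $\xi$. Then
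\[
g_\xi(y):=\frac{\ell(y)-\sigma(y)}{\langle y,\xi\rangle}
\]
is smooth and even on the circle, so it defines a smooth function on $\Sigma$. The function
$s+\langle Uy,\xi\rangle g_\xi$ is linear in $U$, which gives (\ref{hyp}) on arcs of type II. On a
$\xi$-arc of type I the matrix $U$ has range $\R\xi$, so $U=\pm\xi\xi^{\top}$. The same function then
equals $\pm\ell(y)$, and (\ref{hyp}) holds again. Proposition \ref{convex} now gives (\ref{obst}) with
$u_e:=t_e\nu(y_e)$.
\end{dem}

Next, let $F=(y_e)_{e\in E}$ be 3-connected with $|E|\ge4$. We attach to it the spaces
\[
V:=V_E,\qquad K:=\Big\{\alpha\in\R^E:\sum_e\alpha_ey_e=0\Big\},\qquad W:=K^*,
\]
the coordinate functionals $u_e\in W$, and
\[
z_e:=y_e\otimes u_e,\qquad S:=\spn\{z_e:e\in E\}.
\]
We give $V$ and $W$ any Euclidean structures, and let $P$ be the orthogonal projection of $V\otimes W$
with kernel $S$. The tensor $\sum_e\lambda_ez_e$ is the map $\alpha\mapsto\sum_e\lambda_e\alpha_ey_e$
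from $K$ to $V$. In particular, $\sum_ez_e=0$. With $K_D:=K\cap\R^D$, a dimension count gives
\begin{equation}\label{dD}
\dim V+\dim W=|E|,\qquad d(D)=\dim K-\dim K_D-\dim K_{E\setminus D}.
\end{equation}
Applying 3-connectedness to sets with two elements, we see that the $y_e$ are pairwise independent, and
that so are the $u_e$. We call $F$ \emph{uniform} if any $\dim V$ of its members are independent.

\begin{lem}\label{algebra}
Let $F$ be 3-connected and not uniform, with $|E|\ge4$.

$(i)$ Up to a factor, $\sum_ez_e=0$ is the only linear relation among the $z_e$.

$(ii)$ Every rank-one tensor in $S$ is a multiple of some $z_e$. In particular, $S$ contains no ruling
circle.

$(iii)$ For each $\xi$ and each $e$, at most one $\xi$-line is parallel to $z_e$.
\end{lem}

\begin{dem}
Let $\lambda\in\R^E$, and let $D=\{e:\lambda_e=t\}$ be one of its level sets. With coordinatewise
products, the kernel of $\sum_e\lambda_ez_e$ is $K':=\{\alpha\in K:\lambda\alpha\in K\}$. Multiplication
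by $\lambda-t$ maps $K'$ into $K_{E\setminus D}$, with kernel contained in $K_D$. By (\ref{dD}),
\[
d(D)\le\operatorname{rank}\sum_e\lambda_ez_e.
\]
If the rank is zero, $\lambda$ is therefore constant, which is $(i)$. If the rank is one, either some
level set has $|E|-1$ elements, or the $\lambda_e$ are distinct.

To prove $(ii)$ we exclude the second alternative. Let $k:=\dim K$. The space of those $\alpha$ with
$\alpha,\lambda\alpha,\dots,\lambda^j\alpha\in K$ loses at most one dimension when $j$ increases by one,
because $K'$ is a hyperplane of $K$. So there is $\alpha\ne0$ with $q(\lambda)\alpha\in K$ for all
polynomials $q$ of degree less than $k$. This $\alpha$ has more than $k$ nonzero coordinates, since
otherwise interpolation would give a relation with a single nonzero term. Hence the vectors
$q(\lambda)\alpha$ fill $K$. No coordinate of $\alpha$ vanishes, because no $u_e$ does. Every nonzero
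element of $K$ thus has at least $|E|-k+1=\dim V+1$ nonzero coordinates. This makes $F$ uniform, a
contradiction.

Suppose that $(iii)$ fails. The two lines have different types, so they contain points $y\otimes u_e$
and $y_e\otimes u$, and
\[
y\otimes u_e-y_e\otimes u=\sum_j\lambda_jz_j
\]
for some $\lambda$. Adding a constant to $\lambda$, we may assume that no $\lambda_j$ is zero. For
$\alpha\in K$ with $\alpha_e=0$, put $\alpha'_j:=\lambda_j\alpha_j$ for $j\neq e$, and
$\alpha_e':=u(\alpha)$. The displayed identity shows that $\alpha'\in K$, and these vectors form a
hyperplane of $K$. Let $\mu_e:=0$ and $\mu_j:=1/\lambda_j$ for $j\ne e$. Then $\mu\alpha'=\alpha\in K$, so
$\sum_j\mu_jz_j$ has rank at most one. As $\{e\}$ is a level set of $\mu$, the first part of the proof
shows that $\mu$, and hence $\lambda$, is constant on $E\setminus\{e\}$. Therefore
$y\otimes u_e-y_e\otimes u\in\R z_e$. This forces $y\in\R y_e$ and $\xi=P(y\otimes u_e)=0$, which is
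absurd.
\end{dem}

The next proof shows where wheels come from.

\begin{prop}\label{three}
A 3-connected configuration with at least four members is either a wheel or obstructed.
\end{prop}

\begin{dem}
Suppose first that $F$ is uniform. If $|E|=4$, then $\dim V=2$ and $F$ is a wheel. Let $|E|\ge5$. If
$\dim W\ge3$, the quotient by $\dim V-2$ members leaves at least five pairwise nonparallel vectors in a
plane, and Lemma \ref{plane} applies. If $\dim W=2$, we apply that lemma to the $u_e$. We obtain a
function $h$ and vectors $U_e$ with $\sum_eu_e\otimes U_e=0$. This identity says that the $U_e$ satisfy
all relations in $K$, so $U_e=\pi y_e$ for a linear map $\pi$. The function $(y,u)\mapsto h(u,\pi y)$
shows that $F$ is obstructed.

Now let $F$ be nonuniform. By Lemma \ref{algebra}, for each $\xi$ the $\xi$-lines can be labeled
$\ell_e$ by distinct elements $e\in E$, with $\ell_e$ parallel to $z_e$. Let $\Gamma_\xi$ be the graph
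whose vertices are these lines, two of them being adjacent when they cross. Adjacent lines have
different types, and no point lies on three lines.

Assume that some $\Gamma_\xi$ contains a cycle. Its crossing points form a closed polygon whose sides
are nonzero multiples of distinct tensors $z_e$. By Lemma \ref{algebra}$(i)$, every $e\in E$ occurs.
Thus $|E|=2n$, with $n$ lines of each type. Let $\ell_e$ have type I, and let $\ell_{e'},\ell_{e''}$ be
its neighbors on the cycle. The two crossings are nonzero multiples of $y_{e'}\otimes u_e$ and
$y_{e''}\otimes u_e$, and they differ by a nonzero multiple of $y_e\otimes u_e$. So $y_e$ is a
combination of $y_{e'}$ and $y_{e''}$ with nonzero coefficients. It follows that the $n$ vectors $y_e$
with $\ell_e$ of type II span $V$. Symmetrically, $\dim W\le n$. By (\ref{dD}) those $n$ vectors are
independent, and $F$ is a wheel.

Otherwise every $\Gamma_\xi$ is a forest. Choose $s\in C^\infty(\Sigma)$ with $s(\pm z_e)=\mp1$ for all
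$e$. Any affine function on $\ell_e$ that decreases by $1$ under translation by $z_e$ is adapted. Moving
along the trees of $\Gamma_\xi$, we adjust the additive constants so that these functions agree at the
crossings. Corollary \ref{lines}$(i)$ and Proposition \ref{convex} then give (\ref{obst}).
\end{dem}

Wheels are not obstructed, by Proposition \ref{suff}. They do have the following flexibility, which
will serve twice.

\begin{lem}\label{flex}
Let $F$ be a wheel, $p\in E$, and $\tau_+,\tau_-,\varepsilon>0$. Then $S$ contains no ruling circle, and
there is a bisublinear $h\in C^\infty(\Sigma)$ with $h(z)+h(-z)>0$ on $\Sigma$ and
\[
h(\pm z_p)=\tau_\pm,\qquad|h(\pm z_e)|\le\varepsilon\quad(e\ne p).
\]
\end{lem}

\begin{dem}
It is enough to find bisublinear functions whose values at $\pm z_p$ and $\pm z_e$ are arbitrarily close
to $\tau_\pm$ and $0$. Indeed, averaging over rotations of $V$ and $W$, with a smooth density
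concentrated near the identity, makes such a function smooth. We then add a small positive multiple of
$|y||u|$. Finally, we correct the two values at $\pm z_p$ with a factor close to $1$ and a small bilinear
form.

If $n\ge3$, the wheel is not uniform and Lemma \ref{algebra} applies. Choose a smooth $s$ with
$s(\pm z_p)=\tau_\pm$ and $s(\pm z_e)=0$ for $e\ne p$. On the lines $\ell_e$, $e\ne p$, take the zero
function. On $\ell_p$, take an adapted function that vanishes on a segment containing all the crossings.
We conclude by Corollary \ref{lines}$(i)$ and Proposition \ref{convex}.

If $n=2$, write $E=\{1,2,3,p\}$, where $y_1,y_2$ are the neighbors of $y_p$ on the projective line.
Denote by $(y^1,y^2)$ and $(u^1,u^2)$ the coordinates in the bases $(y_1,y_2)$ and $(u_1,u_2)$. After
changing the sign of $y_1$ if necessary, $y^1y^2$ is positive at $y_p$ and negative at $y_3$. Let
$\omega_1$ and $\omega_2$ be the multiples of $y^1u^2$ and $y^2u^1$ that equal $1$ at $z_p$. They vanish
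at $z_1$ and $z_2$, so they equal $-1$ at $z_3$. The nondegenerate form $\omega_1-\omega_2$ thus vanishes
on $S$, and $S$ contains no ruling circle. Put
\[
h_\pm:=\begin{cases}
\max\{|\omega_1-\omega_2|,\ \pm(\omega_1+\omega_2)\},&\text{if }y^1y^2\ge0,\\
|\omega_1-\omega_2|,&\text{if }y^1y^2\le0.
\end{cases}
\]
The two formulas agree on the axes $y^1y^2=0$. They are sublinear in $u$ and invariant under
$(y,u)\mapsto(-y,-u)$. For fixed $u$, the function $h_\pm$ is convex on each closed quadrant. It
dominates the convex function $|\omega_1-\omega_2|$, with equality on the axes, so its slope cannot drop
across an axis. Hence $h_\pm$ is bisublinear. The function $(\tau_+h_++\tau_-h_-)/2$ has the required
values.
\end{dem}

A \emph{double wheel} is a configuration $(y_e)_{e\in E_1\cup E_2}$ such that $V_{E_1}\cap V_{E_2}$ is a
line $\R y_p$ and each of the two parts becomes a wheel when $y_p$ is added. The vector $y_p$ itself is
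not a member.

\begin{prop}\label{double}
Every double wheel is obstructed.
\end{prop}

\begin{dem}
Let $V_i,W_i,S_i$ be the spaces attached to the two wheels, and $V:=V_1+V_2$. Identify the two vectors
$u_p$, so as to form a space $W=W_1+W_2$ with $W_1\cap W_2=\R u_p$. Put $M_i:=V_i\otimes W_i$ and
$S:=S_1+S_2$, and let $P$ be the orthogonal projection with kernel $S$. Then
\begin{equation}\label{rel}
M_1\cap M_2=\R z_p\subset S_1\cap S_2,\qquad\sum_{e\in E_1}z_e=-z_p=\sum_{e\in E_2}z_e.
\end{equation}
We need two facts, which also hold with the indices exchanged.

\smallskip
(a) \emph{An element of $M_1+S_2$ that lies in $V_1\otimes W$ or in $V\otimes W_1$ belongs to $M_1$.}
Indeed, its summand in $S_2$ lies in $y_p\otimes W_2$ or in $V_2\otimes u_p$. As $S_2$ contains $z_p$ and
no ruling circle, this summand is a multiple of $z_p$.

(b) \emph{A tensor $y\otimes u\in M_1+S_2$ belongs to $M_1$ or to $S_2$.} By (a), we may assume that
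$y\notin V_1$ and $u\notin W_1$. The space $M_1+M_2$ is mapped to zero in $V/V_1\otimes W/W_2$ and in
$V/V_2\otimes W/W_1$. Hence $u\in W_2$ and $y\in V_2$, and $y\otimes u\in S_2$ by (\ref{rel}).
\smallskip

Since $S\cap M_1=S_1$, fact (b) shows that the rank-one tensors of $S$ lie in $S_1\cup S_2$. In
particular, $S$ contains no ruling circle.

Let $h_2$ be given by Lemma \ref{flex} for the second wheel, with $\tau_\pm=3$. Let $h_1$ be the function
given for the first wheel with $\tau_+=1$ and $\tau_-=5$, plus a bilinear form $\omega$ with
$\omega(z_p)=2$. Then $h_1(\pm z_p)=h_2(\pm z_p)=3$. The manifolds $\Sigma\cap M_i$ meet only at
$\pm z_p/|z_p|$, where their tangent spaces intersect trivially. So some $s\in C^\infty(\Sigma)$ equals
$h_i$ on $\Sigma\cap M_i$ for $i=1,2$. We verify (\ref{hyp}).

If $\xi\in P(M_1)$, every point of a $\xi$-line lies in $(M_1+S_2)\setminus S$, and hence in $M_1$ by (b).
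We can then take $g_\xi=0$. The same applies if $\xi\in P(M_2)$.

Let $\xi\notin P(M_1)\cup P(M_2)$. Suppose that two distinct $\xi$-lines of type I pass through
$y\otimes u$ and $y'\otimes u'$. The vectors $u,u'$ are independent, and they lie in $W_1\cup W_2$ because
the directions of the lines lie in $S_1\cup S_2$. Moreover, $y\otimes u-y'\otimes u'\in S$. If
$u,u'\in W_1$, this difference lies in $M_1$ by (a), so $y\in V_1$. If $u\in W_1\setminus W_2$ and
$u'\in W_2$, its image in $V/V_1\otimes W/W_2$ again shows that $y\in V_1$. Up to symmetry these are all
the cases, and each gives $\xi\in P(M_1)$, a contradiction. The argument for type II is the same. So
there are at most two $\xi$-lines, and Corollary \ref{lines}$(ii)$ applies.

Proposition \ref{convex} now gives a bisublinear $h$ whose values at $\pm z_e$ are as close as we wish to
$\pm\omega(z_e)$ for $e\in E_1$, and to $0$ for $e\in E_2$. By (\ref{rel}),
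$\sum_{E_1}\omega(z_e)=-2$. Hence (\ref{obst}) holds with the vectors $u_e$ on $E_1$ and $-u_e$ on $E_2$.
\end{dem}

\section{Minimax theorem}\label{secmm}

It remains to see that the obstructions found above are the only ones.

\begin{lem}\label{structure}
Let $F=(y_e)_{e\in E}$ be a connected configuration of nonzero vectors that is not obstructed. Then one
of the following holds.

$(\alpha)$ For every $p\in E$, $F$ lies in a set with the same span that is grown from $y_p$.

$(\beta)$ $F$ lies in a set with the same span that is grown from a wheel, and every $p\in E$ belongs to
a minor of $F$ that is a wheel.
\end{lem}

\begin{dem}
We use induction on $|E|$. If $|E|\le3$, the vectors are all parallel, or they are three pairwise
nonparallel vectors in a plane, and $(\alpha)$ holds. If $|E|\ge4$ and $F$ is 3-connected, Proposition
\ref{three} gives $(\beta)$.

Otherwise $E$ has a partition $E_1\cup E_2$ with $|E_i|\ge2$ and $V_{E_1}\cap V_{E_2}=\R y_q$, where
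$y_q\ne0$ is a new vector. The configurations $F_i:=(y_e)_{e\in E_i\cup\{q\}}$ are connected and smaller
than $F$. Given $p\in E_2$, take a circuit of $F_2$ through $p$ and $q$. The span of its other members
does not contain $y_q$, so it meets $V_{E_1}$ trivially. Modulo this span, $y_p$ is a nonzero multiple of
$y_q$. Thus $F_1$ is a minor of $F$, with any prescribed $p\in E_2$ in the role of $q$. The same holds with
the indices exchanged. In particular, neither $F_i$ is obstructed, and the induction hypothesis applies.

Suppose that both $F_i$ satisfy $(\beta)$. Each then has a wheel minor containing $q$, taken modulo a
subspace $N_i\subset V_{E_i}$ with $y_q\notin N_i$. The spaces $V_{E_i}/N_i$ embed in $V_E/(N_1+N_2)$,
where they meet in the line spanned by $y_q$. So $F$ has a double wheel as a minor, contrary to
Proposition \ref{double}.

We may therefore assume that $F_2$ satisfies $(\alpha)$. Take a grown set that contains $F_1$ and has the
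same span, and continue with the steps that grow $F_2$ from $y_q$. They remain legitimate because
$V_{E_1}\cap V_{E_2}=\R y_q$. If $F_1$ satisfies $(\beta)$, this construction and the minors described
above show that $F$ does too. If both $F_i$ satisfy $(\alpha)$, then so does $F$, since we can start on
the side that contains $p$.
\end{dem}

We can now answer the first question.

\begin{theo}\label{minimax}
For a nonempty subset $B$ of a real vector space $Y$, the following are equivalent.

$(i)$ $B$ is admissible.

$(ii)$ For every locally convex space $X$, every fan $C:Y\rightrightarrows X$ is selected on $B$ by a
linear map.

$(iii)$ The minimax equality (\ref{mm}) holds for every locally convex space $X$ and every
$f:X\times Y\to\overline\R$ whose sets $\{x:f(x,y)\ge\rho\}$ form a fan.

$(iv)$ For every vector space $W$, every bisublinear function on $Y\times W$ has a bilinear minorant on
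$B\times W$.

If these conditions fail, then for every $\lambda\ge0$ there is a fan $C$ with values in a Euclidean space
such that no linear map $T$ satisfies
\begin{equation}\label{dilate}
Ty\in C(y)+\lambda\big(C(y)-C(y)\big)\quad\text{for all }y\in B.
\end{equation}
\end{theo}

\begin{dem}
Proposition \ref{suff} gives $(i)\Rightarrow(ii)$. A selection $T$ of the sets in $(iii)$ satisfies
$\inf_{y\in B}f(Ty,y)\ge\rho$, and the reverse inequality holds for every $T$. Hence
$(ii)\Rightarrow(iii)$. Applying $(ii)$ to the fan (\ref{dual}) gives $(iv)$.

Suppose that $B$ is not admissible. By Lemma \ref{structure}, applied to the components of the finite
subsets of $B\setminus\{0\}$, some configuration $(y_e)$ in $B$ is obstructed. Take $h$ and $u_e$ as in
(\ref{obst}), with $\lambda\varepsilon<1$, and lift $h$ to $Y\times W$. Let $C$ be the fan (\ref{dual}),
and give $W$ a Euclidean norm. If $T$ satisfied (\ref{dilate}), we would have
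\[
0=\sum_e\langle u_e,Ty_e\rangle\le-1+\lambda\varepsilon<0.
\]
This proves the last assertion and shows that $(ii)$ and $(iv)$ fail. Finally, let
$f(x,y):=-\dist(x,C(y))$. Then $\rho=0$, and the sets in $(iii)$ are the $C(y)$. For every linear $T$,
\[
0=\sum_e\langle u_e,Ty_e\rangle\le-1+\sum_e|u_e|\dist(Ty_e,C(y_e)).
\]
Thus $\inf_{y\in B}f(Ty,y)\le-1/\sum_e|u_e|$, and $(iii)$ fails as well.
\end{dem}

We return to the example of the introduction. A \emph{wheel graph} is a cycle together with one more
vertex adjacent to all its vertices.

\begin{cor}\label{graphs}
For a simple graph $G$ on $\{1,\dots,N\}$, the following are equivalent.

$(i)$ For every $d$, and all nonempty compact convex sets $C_{ij}\subset\R^d$ satisfying (\ref{pc}), there
are points $x_i$ with $x_i-x_j\in C_{ij}$ for every edge $ij$ of $G$.

$(ii)$ Every block of $G$ that has an edge is a spanning subgraph of a graph obtained from a single edge,
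or from a wheel graph, by repeatedly adding a new vertex adjacent to the two ends of an existing edge.
\end{cor}

\begin{dem}
Represent a pair $ij$ by the vector $\mathbf e_i-\mathbf e_j\in\R^N$. A wheel graph then gives a wheel,
and adding a vertex as in $(ii)$ is a splitting. On such a set, the proof of Proposition \ref{suff}$(i)$
uses subadditivity only along triangles, where it is supplied by (\ref{pc}). Under $(ii)$ we therefore
obtain a solution $x_i:=T\mathbf e_i$ on each block. These solutions can be translated so as to agree at
the cut vertices.

Conversely, every fan on $\R^N$ gives a path consistent system $C_{ij}:=C(\mathbf e_i-\mathbf e_j)$. So
$(i)$ implies that the edge vectors of $G$ are not obstructed. Run the proof of Lemma \ref{structure} on a
block, by induction on the number of vertices. Separate only at two-vertex cuts $\{i,j\}$, with
$y_q:=\mathbf e_i-\mathbf e_j$, so that both parts are again 2-connected graphs. The terminal cases are an
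edge, a triangle and a 3-connected graph. In the last case the configuration is 3-connected, and so it is
a wheel by Proposition \ref{three}. The graph is then a wheel graph, because whirls are not graphic and a
simple 3-connected graph is determined by its matroid \cite[Chapters 5 and 8]{Ox11}. Every splitting in
the induction comes from a triangle and adds one vertex, which gives $(ii)$.
\end{dem}

\section{Moreau representation theorem}\label{secmo}

The second question is settled by the same tools.

\begin{theo}\label{moreau}
For a nonempty subset $B$ of a real vector space $Y$, the following are equivalent.

$(i)$ $B$ is series-parallel.

$(ii)$ For every locally convex space $X$, every fan $C:Y\rightrightarrows X$ and every $y\in B$,
\[
C(y)=\{Ty:T\text{ is linear and selects }C\text{ on }B\}.
\]

$(iii)$ For every vector space $W$, every bisublinear $h$ on $Y\times W$ and every $(y,u)\in B\times W$,
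\[
h(y,u)=\sup\{\omega(y,u):\omega\text{ is bilinear and }\omega\le h\text{ on }B\times W\}.
\]
In that case the supremum is attained.
\end{theo}

\begin{dem}
Proposition \ref{suff} gives $(i)\Rightarrow(ii)$. Applying $(ii)$ to the fan (\ref{dual}) gives $(iii)$,
with attainment.

Assume $(iii)$. Bilinear minorants then exist, so no configuration in $B$ is obstructed. Suppose that some
configuration $(y_e)$ in $B$ has a wheel as a minor. Apply Lemma \ref{flex} with $\tau_\pm=1$, and lift the
resulting data to $Y$. We obtain a bisublinear $h$, vectors $u_e$ and an index $p$ with
\[
\sum_ey_e\otimes u_e=0,\qquad h(y_p,u_p)=1,\qquad\sum_{e\ne p}h(y_e,-u_e)\le\tfrac12.
\]
Every bilinear minorant on $B\times W$ then satisfies
$\omega(y_p,u_p)=\sum_{e\ne p}\omega(y_e,-u_e)\le\frac12$, contrary to $(iii)$. Hence every component of
every finite subset of $B\setminus\{0\}$ satisfies alternative $(\alpha)$ of Lemma \ref{structure}, and
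$B$ is series-parallel.
\end{dem}

Our last statement measures the distance between the two theorems.

\begin{cor}
A set $B$ satisfies the conditions of Theorem \ref{minimax} but not those of Theorem \ref{moreau} if and
only if it is admissible and one of its finite subsets has a wheel as a minor. If $\dim Y=m\ge2$, the
largest number of pairwise nonparallel vectors in $B$ is $2m$ under the conditions of Theorem
\ref{minimax}, and $2m-1$ under those of Theorem \ref{moreau}.
\end{cor}

\begin{dem}
The first assertion follows from the last proof. For the second, Lemma \ref{structure} places each
component of a finite subset of $B\setminus\{0\}$ in a grown set with the same span, and in the
series-parallel case this set is grown from a single vector. A splitting adds one dimension and at most
two directions. A grown set of dimension $k$ therefore has at most $2k$ directions if it starts from a
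wheel, and at most $2k-1$ if it starts from a vector. The bounds are attained by a wheel with $n=m$, and by
$m-1$ splittings of a nonzero vector.
\end{dem}

\end{document}
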